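# Lower bounds on the iteration count of the generalized Broyden's method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerber and Luk observed that their generalized Broyden's method, with the good update, $x_0=0$ and $H_0=A^T$, took roughly $\sqrt n$ iterations on two families of $n\times n$ test problems. We prove that in exact arithmetic this law fails on both families when $n$ is large. One family requires $\Theta(n)$ iterations, and its errors first grow exponentially. The other cannot be solved in fewer than $cn^{3/4}/\log n$ iterations. Conjugate gradients need only $O(\sqrt{n\log n})$ iterations on either.

## 1. Introduction

Broyden's method [2] has a finite termination property on linear equations
$$f(x)\equiv Ax-b=0 .$$
For nonsingular $A\in\mathbb R^{n\times n}$, Gay [5] proved that it stops within $2n$ steps unless it breaks down, and that this bound can be attained. Gerber and Luk [6] extended the method to $A\in\mathbb R^{m\times n}$ and bounded the count by twice the rank. O'Leary [10] interpreted these results in terms of projections.

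For approximate solutions, the experiments in [6] suggest a much better bound. On two families of matrices of order $n\le 60$, the method met its stopping test after about $5.2\sqrt n$ and $5.9\sqrt n$ iterations. Gerber and Luk remarked that the total work appeared to be $O(mn^{1.5})$.

We show that this behavior does not persist. The convergence estimates known to us, such as [4], [7] and [9], bound the error from above and do not decide the question. Nor is it enough to know that the iterates lie in Krylov subspaces, since the subspace of dimension $O(\sqrt{n\log n})$ already contains an accurate solution. Our argument uses the update itself. We bound the error from below in terms of the determinant of the Broyden matrix. One estimate makes this determinant small when successive steps are far from orthogonal, and another makes it small when they are nearly orthogonal.

Section 2 collects the identities that we need. Section 3 proves exponential growth of the error for a class of problems whose singular values behave like $n/j$ and are at least one. Section 4 treats the two families of [6]. For one of them we find the exact order of the iteration count. For the other a gap remains between $n^{3/4}/\log n$ and $2n$. All arithmetic is exact, and we make no attempt to optimize constants.

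## 2. The Algorithm

We study the version of the method that was tested in [6].

**Algorithm** Put $x_0=0$ and $H_0=A^T$. For $k=0,1,\dots$, compute $s_k=-H_kf(x_k)$, and stop if $s_k=0$. Otherwise put
$$x_{k+1}=x_k+s_k,\qquad y_k=As_k,\qquad H_{k+1}=H_k+\frac{(s_k-H_ky_k)s_k^TH_k}{s_k^TH_ky_k}.$$

The algorithm *breaks down* if the last denominator vanishes.

All iterates lie in the range of $A^T$, and we work in that space. There $M=A^TA$ is positive definite. Its eigenvalues are $\lambda_j=\sigma_j^2$, where $\sigma_1\ge\sigma_2\ge\cdots\ge\sigma_{\min}$ are the nonzero singular values of $A$. Let $q_1,q_2,\dots$ be corresponding orthonormal eigenvectors. Define
$$x^*=A^+b,\qquad g_k=M(x_k-x^*),\qquad u_k=\frac{s_k}{\|s_k\|},\qquad a_k=\frac{s_k^TH_ky_k}{\|s_k\|^2}.$$
By the Sherman–Morrison formula, $H_k=B_k^{-1}A^T$, where $B_0=I$ and
$$B_{k+1}=B_k+(M-B_k)u_ku_k^T,\qquad \det B_{k+1}=a_k\det B_k .\tag{2.1}$$
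Thus $B_ks_k=-g_k$, and breakdown means that $B_{k+1}$ is singular.

Let $\Pi_0=I$, and put
$$\Pi_k=(I-u_0u_0^T)\cdots(I-u_{k-1}u_{k-1}^T),\qquad w_k=\Pi_ku_k .$$
From (2.1) we get the familiar product form
$$B_k=M+(I-M)\Pi_k,\qquad g_{k+1}=(M-B_k)s_k=(M-I)\Pi_ks_k .\tag{2.2}$$
Hence $\|M^{-1}B_k-I\|\le\|M^{-1}-I\|$. It follows that there is no breakdown if $M\ge I$, and that
$$\|x_k-x^*\|\le 4\|s_k\|\qquad\text{if }\sigma_{\min}\ge 1/2 .\tag{2.3}$$

The vectors $w_k$ form the auxiliary sequence of Kaczmarz's method; see [8]. Telescoping gives
$$I-\Pi_k=\sum_{j<k}w_ju_j^T,\qquad \Pi_k\Pi_k^T+\sum_{j<k}w_jw_j^T=I .\tag{2.4}$$
We measure the departure of the steps from orthogonality by
$$\Delta_k=\sum_{j<k}(1-\|w_j\|),$$
which is nondecreasing in $k$. If $\gamma_j=u_j^Tu_{j+1}$, then $\|w_{j+1}\|^2\le 1-\gamma_j^2$. Therefore
$$\sum_{j<k}\gamma_j^2\le 2\Delta_k+1 .\tag{2.5}$$

The first identity of the next lemma comes from the usual recursion for the steps; compare [4].

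**Lemma 2.1** We have $s_k^Ts_{k+1}=(1/a_k-1)\|s_k\|^2$. Moreover, the vector
$$z=-\Pi_ks_k-(I-\Pi_{k+1})s_{k+1}$$
satisfies
$$(M-I)z=s_{k+1},\qquad Mz=\Pi_{k+1}s_{k+1}-\Pi_ks_k=\Pi_k(s_{k+1}-s_k/a_k).\tag{2.6}$$

*Proof* Put $h=s_k^Ts_{k+1}/\|s_k\|^2$. By (2.1) and (2.2), the equation $B_{k+1}s_{k+1}=-g_{k+1}$ reads
$$s_{k+1}=(1+h)(s_k-B_k^{-1}Ms_k).$$
Multiplication by $s_k^T$ gives $h=(1+h)(1-a_k)$, that is, $1+h=1/a_k$.

Since $B_{k+1}=I+(M-I)(I-\Pi_{k+1})$, the same equation also says that $s_{k+1}=(M-I)z$. Finally, $Mz=s_{k+1}+z$ and $\Pi_{k+1}s_{k+1}=\Pi_k(s_{k+1}-hs_k)$. $\square$

Let $K_k=\operatorname{Sp}\{s_0,Ms_0,\dots,M^{k-1}s_0\}$. Let $T_k$ be the orthogonal compression of $M$ to $K_k$, and let $\delta_k$ be the distance from $M^ks_0$ to $K_k$. When $\dim K_k=k$, a standard property of the Lanczos process is that
$$\delta_k=\|\pi_k(M)s_0\|,\qquad\text{where } \pi_k(\lambda)=\det(\lambda I-T_k).\tag{2.7}$$
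The $k$th conjugate gradient residual for $Mx=s_0$, started at zero, then has norm $\delta_k/\det T_k$.

**Lemma 2.2** If $x_{k+1}$ is defined, then $x_{k+1}\in K_{k+1}$ and
$$\|x_{k+1}-x^*\|\ge\frac{\delta_{k+1}}{\lambda_1|\det B_k|}.$$

*Proof* We claim that $s_j\equiv(-M)^js_0/\det B_j$ modulo $K_j$. This is clear for $j=0$. If it holds up to $j$, then (2.4) gives $w_i\equiv u_i$ modulo $K_i$ for $i\le j$. The vector $z$ of Lemma 2.1, taken at step $j$, is therefore congruent to $-s_j/a_j$ modulo $K_j$. So $s_{j+1}\equiv-Ms_j/a_j$ modulo $K_{j+1}$, and the claim follows.

Now $g_{k+1}=Mx_{k+1}-s_0$ is congruent to $\pm M^{k+1}s_0/\det B_k$ modulo $K_{k+1}$. Hence $\|g_{k+1}\|\ge\delta_{k+1}/|\det B_k|$. $\square$

## 3. Growth of the Error

Fix a number $D\ge2$. We consider problems with $n$ unknowns that satisfy two conditions.

**Assumptions**

1. $1/2\le\sigma_j\le Dn/j$ for every $j$.
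2. Every open subinterval of $(0,1/D)$ of length $D/n$ contains a number $1/\sigma_j$ for which $|q_j^TA^Tb|\ge n^{-D}$.

In this section $c$ and $C$ denote positive constants that depend only on $D$. They may change from line to line.

We begin with two estimates for $\det B_k$. The first is useful when $\Delta_k$ is large.

**Lemma 3.1** Suppose that $B_k$ is defined, $\dim K_k=k$ and $\sigma_{\min}\ge1/2$. Then
$$|\det B_k|\le e^{-\Delta_k}\det(T_k+14I).$$

*Proof* The matrix $\Pi_k$ leaves $K_k$ invariant. Call its restriction $\Pi$. Both $\Pi_k$ and $B_k$ act as the identity on $K_k^\perp$, so (2.2) gives
$$\det B_k=\det T_k\cdot\det(I-\Pi+T_k^{-1}\Pi).\tag{3.1}$$
By (2.4) and the triangle inequality for the trace norm, the singular values of the last matrix have sum at most
$$\sum_{j<k}\|w_j\|+\operatorname{tr}T_k^{-1}=k-\Delta_k+\operatorname{tr}T_k^{-1}.$$
Since $t\le e^{t-1}$, their product is at most $\exp(\operatorname{tr}T_k^{-1}-\Delta_k)$. The eigenvalues of $T_k^{-1}$ lie in $[0,4]$, where $e^t\le1+14t$. $\square$

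The second estimate is useful when $\Delta_k$ is small.

**Lemma 3.2** Suppose that Assumption 1 holds, $\dim K_{k+1}=k+1$ and $T_{k+1}\ge I$. Then the first $k$ updates do not break down, and
$$2^{-k}\lambda_1^{-8\Delta_k}\det T_k\;\le\;|\det B_k|\;\le\;\left[C\left(1+\frac{n^2}{k^2}\cdot\frac{\Delta_k+1}{k}\right)\right]^k .\tag{3.2}$$

*Proof* The vectors $s_0,\dots,s_k$ and the numbers $a_0,\dots,a_{k-1}$ depend only on $s_0$ and on the action of $M$ on $K_k$. We may therefore replace $M$ by $T_{k+1}$. By interlacing, this does not increase any $\lambda_j$. So assume that $M\ge I$. Then there is no breakdown, and $s_0,\dots,s_k$ are nonzero by the proof of Lemma 2.2.

*The lower bound.* The last matrix in (3.1) is $I-X$, where $X=(I-T_k^{-1})\Pi$. We have $\|X\|\le1-1/\lambda_1$, and (2.4) gives
$$\|X\|_F^2\le\|\Pi\|_F^2=k-\sum_{j<k}\|w_j\|^2\le2\Delta_k .$$
By Schur's inequality, at most $8\Delta_k$ eigenvalues of $X$ have modulus greater than $1/2$. Each of these contributes a factor of at least $1/\lambda_1$ to $|\det(I-X)|$. Each of the others contributes at least $1/2$.

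*The upper bound.* Let $j<k$, and take $z$ from Lemma 2.1 at step $j$. Since $\|\Pi_j\|\le1$,
$$\begin{aligned}
z^T(2M-I)z&=\|Mz\|^2-\|s_{j+1}\|^2\\
&\le\|s_{j+1}-s_j/a_j\|^2-\|s_{j+1}\|^2=\left(\frac2{a_j}-\frac1{a_j^2}\right)\|s_j\|^2 .
\end{aligned}$$
For $\lambda\ge1$ we have $2\lambda-1\ge2(\lambda-1)^2/\lambda$. Hence $a_j>0$ and
$$s_{j+1}^TM^{-1}s_{j+1}\le\|s_j\|^2/a_j .\tag{3.3}$$

Let $G$ be the set of $j<k$ with $a_j\ge2$, and put $\ell_j=u_{j+1}^TM^{-1}u_{j+1}$. For $j\in G$, Lemma 2.1 gives $\|s_j\|\le2|\gamma_j|\,\|s_{j+1}\|$. With (3.3) this yields
$$a_j\le4\gamma_j^2/\ell_j\qquad(j\in G).\tag{3.4}$$

We next show that few of the $\ell_j$ are small. Let $P$ be the orthogonal projector onto $\operatorname{Sp}\{q_1,\dots,q_r\}$, where $r\ge0$. By (2.6),
$$u_{j+1}=(I-M^{-1})\left(w_{j+1}-\frac{\|s_j\|}{\|s_{j+1}\|}\,w_j\right).$$
Thus $\|Pu_{j+1}\|\le\|Pw_{j+1}\|+2\|Pw_j\|$ for $j\in G$. By (2.4), $\sum_j\|Pw_j\|^2\le r$, and so
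$$\sum_{j\in G}\|Pu_{j+1}\|^2\le9r .$$
Apart from at most $18r$ indices, each $j\in G$ therefore has $\|Pu_{j+1}\|^2\le1/2$, which implies $\ell_j\ge1/(2\lambda_{r+1})$.

List $G$ in increasing order of $\ell_j$, and append the remaining indices $j<k$. Let $j$ be the $i$th index in this list. If $j\in G$, the choice $r=\lceil i/18\rceil-1$ gives $1/\ell_j\le2(18Dn/i)^2$. If $j\notin G$, then $a_j<2$. In view of (3.4), both cases give
$$a_j\le C\,\frac{k^2}{i^2}\left(1+\frac{n^2}{k^2}\gamma_j^2\right).$$
Multiply these $k$ inequalities. The upper bound follows from $k^k/k!\le e^k$, the inequality of the arithmetic and geometric means, and (2.5). $\square$

It remains to bound $\delta_{k+1}$ from below. For this we control a polynomial by its values on the spectrum, in the spirit of Coppersmith and Rivlin [3].

**Lemma 3.3** Let Assumption 2 hold, and let $1\le k\le n/(8D^2)$. Put $\Omega=n/(4Dk)$ and $J=\lceil2Dk/\Omega\rceil$. Then every real polynomial $p$ of degree at most $k$ satisfies
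$$|p(-t)|\le2n^D\,\Omega^{2J}e^{4k\sqrt t/\Omega}\,\|p(M)s_0\|\qquad(t\ge1).$$
In particular, $\dim K_{k+1}=k+1$.

*Proof* Since $\Omega\ge2D$, we have $J\le k$. Put $N=k+J\le2k$. Under the substitution $\sqrt\lambda=\Omega\tan\phi$,
$$F(\lambda)=\operatorname{Re}\,(1+\mathrm i\sqrt\lambda/\Omega)^{2N}=(1+\lambda/\Omega^2)^N\cos2N\phi$$
is a polynomial in $\lambda$ of degree $N$. Its zeros $\zeta_1<\dots<\zeta_N$ correspond to $\phi=(j-\frac12)\pi/(2N)$. Let
$$R(\lambda)=F(\lambda)\Big/\prod_{j\le J}(\lambda-\zeta_j),$$
which has degree $k$. Consider the $k+1$ intervals
$$\frac{j\pi}{2N}-\frac{\pi}{6N}<\phi<\frac{j\pi}{2N},\qquad j=J,\dots,N .$$
On the interval with index $j$ we have $\lambda>\zeta_J$ and $(-1)^j\cos2N\phi\ge1/2$. Therefore
$$(-1)^jR(\lambda)\ge\tfrac12(1+\lambda/\Omega^2)^N\lambda^{-J}\ge\tfrac12\Omega^{-2J}.\tag{3.5}$$

On each interval, $\sqrt\lambda>\Omega\phi>\Omega J/(2k)\ge D$. Also, $1/\sqrt\lambda=\cot\phi/\Omega$ ranges over an interval of length at least $\pi/(6N\Omega)\ge D/n$. By Assumption 2, each interval supplies an eigenvalue $\mu_j$ of $M$ with $|p(\mu_j)|\le n^D\|p(M)s_0\|$.

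Let $L_j$ be the Lagrange polynomials for these $k+1$ nodes. The numbers $L_j(-t)$ alternate in sign, as do the numbers $R(\mu_j)$. Hence (3.5) gives
$$\sum_j|L_j(-t)|\le2\Omega^{2J}|R(-t)|\le2\Omega^{2J}(1+\sqrt t/\Omega)^{2N}.$$
Interpolating $p$ at the nodes completes the proof. $\square$

Now let $1\le k\le n/(16D^2)$, and write
$$E_k=\frac{k^2}{n}\log\frac nk+\log n .$$
Apply Lemma 3.3, with $k+1$ in place of $k$, to $p=\pi_{k+1}$. For $t\ge1$, interlacing gives
$$|\pi_{k+1}(-t)|\ge\det(T_k+tI)\ge t^k .$$
The choices $t=14$ and $t=\Omega^2$, together with (2.7), yield
$$\delta_{k+1}\ge e^{-CE_k}\det(T_k+14I),\tag{3.6}$$
$$\delta_{k+1}\ge e^{-CE_k}\left(\frac{n}{Ck}\right)^{2k}.\tag{3.7}$$

We can now state the general results.

**Theorem 3.1** Let Assumptions 1 and 2 hold. If $1\le k\le n/(16D^2)$ and $x_{k+1}$ is defined, then
$$\log\|x_{k+1}-x^*\|\ge\Delta_k-CE_k .$$

**Theorem 3.2** Let Assumptions 1 and 2 hold, and let $\sigma_{\min}\ge1$. Then the algorithm does not break down, and
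$$\|x_k-x^*\|\ge e^{ck}\qquad\text{for all } k \text{ with } C\log n\le k\le cn .$$

These problems are easy for conjugate gradients on the normal equations, by a classical argument [1]. Take a residual polynomial of degree $2r$ that is the product of $\prod_{j\le r}(1-\lambda/\lambda_j)$ and a scaled Chebyshev polynomial for $[1/4,(Dn/r)^2]$. It shows that $2r$ steps multiply the $M$-norm of the error by at most
$$2\exp(-r^2/(Dn)).\tag{3.8}$$
So $O(\sqrt{n\log n})$ steps reduce the error by any fixed power of $n$.

*Proof of Theorem 3.1* Combine Lemmas 2.2 and 3.1 with (3.6), noting that $\lambda_1\le D^2n^2$. $\square$

*Proof of Theorem 3.2* Here $M\ge I$, so there is no breakdown, and Lemma 3.2 applies for every $k\le n/(16D^2)$. Its upper bound, Lemma 2.2 and (3.7) give
$$\|x_{k+1}-x^*\|\ge e^{-CE_k}\left[C_0\left(\frac{k^2}{n^2}+\frac{\Delta_k+1}{k}\right)\right]^{-k}$$
for some constant $C_0\ge1$.

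Suppose that $k\ge12C_0$ and $k^2/n^2\le1/(12C_0)$. If $\Delta_k\le k/(6C_0)$, the bracket is at most $1/3$. If $\Delta_k>k/(6C_0)$, we use Theorem 3.1 instead. In both cases,
$$\log\|x_{k+1}-x^*\|\ge\frac{k}{6C_0}-CE_k .$$
Finally, $E_k/k$ is as small as we please once $k/n$ and $(\log n)/k$ are small enough. $\square$

## 4. The Test Problems

The stopping test in [6] is $\|s_k\|<10^{-8}$. By (2.3), under Assumption 1 it cannot be met while $\|x_k-x^*\|>1/50$. In this section $n$ is sufficiently large and all constants are absolute. We write $\mathbf 1$ for the vector of ones and $e_i$ for the coordinate vectors.

**Example A** (Example 3 of [6]) Let $U$ be the $n\times n$ upper triangular matrix of ones. Take $A=U$ and $b=U\mathbf 1$, so that $x^*=\mathbf 1$.

**Example B** (Example 4 of [6]) Take $b=e_n$ and
$$A=2I-U+\tau e_ne_1^T,\qquad\tau=-2^{2-n}.$$
This matrix has rank $n-1$, with null vector $(2^{n-2},\dots,2,1,1)^T$.

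**Theorem 4.1** On Example B the algorithm does not break down. Its error satisfies $\|x_k-x^*\|>1/50$ for all $k\le cn$, and $\|x_k-x^*\|\ge e^{ck}$ for $C\log n\le k\le cn$. The stopping test is first met after between $cn$ and $2n$ iterations. The same statements hold for Example A if both $A$ and $b$ are multiplied by $2$.

**Theorem 4.2** On Example A as it stands, let $k\le cn^{3/4}/\log n$ and suppose that $x_k$ is defined. Then $\|x_k-x^*\|>1/2$. If also $k\ge\sqrt n$, then
$$\|x_k-x^*\|\ge\exp(c\sqrt n/\log n).$$

By (3.8), conjugate gradients reach any fixed accuracy on both examples in $O(\sqrt{n\log n})$ steps. With $H_k$ stored and updated as a dense matrix, the work of Broyden's method on Example B is of order $n^3$.

The proofs need two more lemmas.

**Lemma 4.1** Example A, the doubled Example A, and Example B satisfy Assumptions 1 and 2 with $D=8$. The last two have $\sigma_{\min}\ge1$.

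*Proof* The matrix $U^TU$ has entries $\min(i,l)$, and its eigensystem is classical. With $\theta_j=(2j-1)\pi/(2n+1)$,
$$1/\sigma_j(U)=2\sin(\theta_j/2),\qquad q_j(i)=\frac{2\sin i\theta_j}{\sqrt{2n+1}}.$$
Thus $1/2<\sigma_j(U)\le3n/(2j)$. The reciprocals run from near $0$ to near $2$ with gaps below $\pi/n$.

The first row of $U^TU$ is $\mathbf 1^T$, so in Example A
$$q_j^Ts_0=\lambda_j\,q_j^T\mathbf 1=\lambda_j^2\,q_j(1).$$
This is at least $cn^{-1/2}$ when $\lambda_j\ge1$. The assertions about Example A and its doubled form follow.

For Example B we use $U+U^T=I+\mathbf 1\mathbf 1^T$ to get
$$A^TA=2I+U^TU-2\,\mathbf 1\mathbf 1^T+\tau(e_1e_n^T+e_ne_1^T)+\tau^2e_1e_1^T,\qquad s_0=e_n+\tau e_1 .\tag{4.1}$$
Interlacing and the perturbation bound for singular values show that, for $j\le n-1$,
$$\sqrt{2+\sigma_{j+1}(U)^2}-|\tau|\le\sigma_j(A)\le\sqrt{2+\sigma_j(U)^2}+|\tau| .$$
Hence $1\le\sigma_j(A)\le8n/j$. The function $y/\sqrt{1+2y^2}$ is increasing with slope at most one. So the numbers $1/\sigma_j(A)$ leave no gap longer than $7/n$ in $(0,1/2)$.

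Let $q$ be a unit eigenvector of $A^TA$ with eigenvalue $\lambda\ge4$. Subtracting consecutive rows of the eigenvalue equation gives
$$\sum_{l\ge i}q(l)=(\lambda-2)\bigl(q(i)-q(i-1)\bigr)+O(|\tau|),\qquad2\le i\le n .$$
With the convention $q(n+1)=q(n)$, it follows that
$$q(i-1)=\left(2-\frac1{\lambda-2}\right)q(i)-q(i+1)+O(|\tau|),\qquad 2\le i\le n .$$
The coefficient of $q(i)$ lies in $[-2,2]$, so solutions of the homogeneous recurrence grow at most linearly. Therefore $|q(i)|\le C(n|q(n)|+n^2|\tau|)$ for all $i$. Since $\|q\|=1$, we conclude that $|q^Ts_0|\ge cn^{-3/2}$. $\square$

The next inequality comes from the difference equation of the discrete Chebyshev polynomials.

**Lemma 4.2** If $p$ is a real polynomial of degree at most $d\le N$, then
$$\sum_{i=1}^N\bigl(p(i)-p(i-1)\bigr)^2\le\frac{d(d+1)}N\sum_{i=0}^Np(i)^2 .$$

*Proof* Put $\omega(i)=i(N+1-i)$. The quadratic form $\sum_{i=1}^N\omega(i)(p(i)-p(i-1))^2$ on $\mathbb R^{N+1}$ is represented by the symmetric operator
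$$p(i)\mapsto\omega(i)\bigl(p(i)-p(i-1)\bigr)-\omega(i+1)\bigl(p(i+1)-p(i)\bigr).$$
This operator sends $i^r$ to $r(r+1)i^r$ plus terms of lower degree. Its largest eigenvalue on the polynomials of degree at most $d$ is thus $d(d+1)$. Finally, $\omega(i)\ge N$ for $1\le i\le N$. $\square$

*Proof of Theorem 4.2* Put $r=\lfloor\sqrt n/10\rfloor$. We have
$$(Mp)(i)=\sum_{j=1}^{i}\sum_{l=j}^np(l).$$
So every vector in $K_k$ consists of the values at $i=1,\dots,n$ of a polynomial of degree at most $2k$ that vanishes at $0$. For $d=2r+2$ and $N=n$, the constant in Lemma 4.2 is at most $1/20$.

First let $k\le r+1$. Then $x_k-x^*$ is given by a polynomial $p$ with $p(0)=-1$. Lemma 4.2 gives
$$(1+p(1))^2\le\frac{1+\|x_k-x^*\|^2}{20},$$
which is impossible if $\|x_k-x^*\|\le1/2$.

Next we show that $\Delta_r$ is large. For $p\in K_{r+1}$, Lemma 4.2 gives
$$p^TM^{-1}p=\sum_{i=1}^n\bigl(p(i)-p(i-1)\bigr)^2\le\|p\|^2 .$$
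Since $\|p\|^4\le(p^TMp)(p^TM^{-1}p)$, we have $T_{r+1}\ge I$. Thus Lemma 3.2 applies with $k=r$, even though $M$ has eigenvalues below one.

Conjugate gradients do not increase the $M$-norm of the error, so
$$\delta_r/\det T_r\le(\sigma_1/\sigma_{\min})\|s_0\|\le n^C .$$
By (3.7), $\det T_r\ge n^{-C}(n/(Cr))^{2r}$. Insert this in (3.2) and take $r$th roots. The result is
$$\lambda_1^{-8\Delta_r/r}\le C\left(\frac{r^2}{n^2}+\frac{\Delta_r+1}{r}\right).$$
If $\Delta_r\le r/\log n$, the left side is bounded below by a positive constant while the right side is $O(1/\log n)$. Hence $\Delta_r>r/\log n$ for large $n$.

Finally, let $r\le k\le cn^{3/4}/\log n$. Then $\Delta_k\ge\Delta_r$, and $E_k\le c^2\sqrt n/\log n+\log n$. If $c$ is small enough, Theorem 3.1 gives
$$\log\|x_{k+1}-x^*\|\ge\frac{r}{2\log n}$$
whenever $x_{k+1}$ is defined. $\square$

*Proof of Theorem 4.1* By Lemma 4.1, Theorem 3.2 applies to both problems. The upper bound $2n$ is the termination theorem of [6]. Only the iterates with $k\le C\log n$ remain to be treated. For the doubled Example A they are covered by the first part of the preceding proof, because $x^*$ and the spaces $K_k$ are unchanged.

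Consider Example B. Each of $U^TUe_1$ and $U^TUe_n$ is given by a polynomial of degree at most one. By (4.1) and induction, the components $2,\dots,n-1$ of any vector in $K_k$ are therefore values of a polynomial of degree at most $2k$. Define
$$\psi(x)=-21\bigl(x(n-1)-x(n-2)\bigr)+10\bigl(x(n-2)-x(n-3)\bigr),$$
so that $|\psi(x)|\le40\|x\|$. The differences of the last four normal equations are
$$\begin{aligned}
3x^*(n)-2x^*(n-1)&=1-\tau x^*(1),\\
x^*(n)+3x^*(n-1)-2x^*(n-2)&=0,\\
x^*(n)+x^*(n-1)+3x^*(n-2)-2x^*(n-3)&=0 .
\end{aligned}$$
Adding them with weights $1$, $-8$ and $5$ gives $\psi(x^*)=1-\tau x^*(1)$. As $\|x^*\|\le1$, we have $\psi(x^*)=1+o(1)$.

Suppose that $k\le C\log n$ and $\|x_k-x^*\|\le1/50$. Then $\|x_k\|\le2$, and Lemma 4.2 on the points $2,\dots,n-1$ gives $\psi(x_k)=o(1)$. But $|\psi(x^*-x_k)|\le4/5$, a contradiction. $\square$

We do not know whether the undoubled Example A also requires $\Omega(n)$ iterations, or whether it can break down. The obstacle is that $2M-I$ is indefinite there, so our proof of (3.3) covers only the first $c\sqrt n$ steps.
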